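\documentclass{article}

\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ans}{\mathcal{A}}
\newcommand{\ctotal}{c_{\Sigma}}
\newcommand{\mgood}{M^{\mathrm{accurate}}}
\newcommand{\greedy}{\mathsf{GREEDY}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sg}{S_{\mathrm{G}}}
\newcommand{\T}{\mathrm{T}}

\title{A Counting Proof of the Greedy Guarantee\\ for Cascading Prediction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Streeter's theorem that a greedily built cascade of prediction models costs at most four times the optimum. The proof splits the greedy cost into two parts, one at most twice the optimum and the other at most half of the greedy cost itself. It uses no prices, sorting, histograms, linear programs or integrals. The same count covers min-sum set cover, greedy policy trees, and higher moments of the cost.
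\end{abstract}

\section{Introduction}

A cascade saves computation by passing an example through a list of models and stopping at the first one willing to answer. How much it saves depends on the list. A natural way to build the list is greedy: keep appending the model that answers the most remaining examples for its cost. \citet{streeter2018} proved that the result is within a factor of 4 of optimal, even when models share computation in certain ways, and that achieving any smaller constant is NP-hard.

That proof adapts the histogram argument of \citet{feige2004}, which is the simplest earlier proof we know of the factor 4. The argument redistributes the greedy cost as artificial prices, lines up the examples in two different orders, and fits a shrunken copy of one resulting histogram inside the other.

In this note we compare each example only with itself, and use only the costs it really incurs. Think of cost as time. An example pays for each greedy stage it enters. Call the payment \emph{early} if the stage ends within twice the time that the optimal cascade spends on this example, and \emph{late} otherwise. The proof has two steps:
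\begin{enumerate}
\item Early payments total at most $2\cdot\opt$, by their definition.
\item Late payments total at most $\frac12\greedy$. The examples that pay late at a given stage can all be answered in half of the elapsed time, so the greedy rule limits how many of them there are.
\end{enumerate}
Hence $\greedy\le 2\cdot\opt+\frac12\greedy$, which is the theorem. The complete proof, including the treatment of shared computation, is in \S\ref{sec:theory} and relies on no outside result. Its debts to earlier work are set out in \S\ref{sec:related}.

\section{Abstaining models}

The setting is that of \citet{streeter2018}. Fix a finite validation set $R$ of labeled examples. Labels play no part in the cost analysis, so we denote a labeled example by a single letter $x$.

An \emph{abstaining model} $m$ maps each example either to a prediction or to the symbol $\bot$. In the first case we say that $m$ \emph{answers} the example. For $R'\subseteq R$, put
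\[
  \ans(m,R')=\{x\in R' : m(x)\neq\bot\}.
\]
A \emph{cascade} is a finite or infinite sequence of abstaining models. A set or sequence of models answers $x$ if one of its members does. We abbreviate $(m_1,\dots,m_i)$ to $m_{1:i}$.

\section{Cascade generation algorithm}

We recall the cost model in \S\ref{sec:cost} and the algorithm in \S\ref{sec:greedy}, and prove the main theorem in \S\ref{sec:theory}. Two by-products follow in \S\ref{sec:adaptive} and \S\ref{sec:moments}.

\subsection{Cost functions}\label{sec:cost}

Running a model $m$ after the models of a finite sequence $S$ costs $c(m,S)\in[0,\infty)$. As in the original paper, it is a standing assumption that
\begin{equation}\label{eq:reuse}
  c(m,S)\le c(m,\emptyset).
\end{equation}
Running all of $S=s_{1:\ell}$ costs $\ctotal(S)=\sum_{j=1}^{\ell}c(s_j,s_{1:j-1})$. The next condition limits what sharing computation can save.

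\begin{definition}
A set $M^*$ of models \emph{dominates} a finite sequence $S$ if it answers every example that $S$ answers and $\sum_{m\in M^*}c(m,\emptyset)\le\ctotal(S)$. The function $c$ is \emph{admissible} with respect to a set $M$ of models if every finite sequence of models from $M$ is dominated by a subset of $M$.
\end{definition}

The cost $\tau(x,S)$ of a cascade $S$ on an example $x$ is $\ctotal$ of the shortest prefix of $S$ that answers $x$, and is $\infty$ if there is no such prefix.\footnote{The original proof tacitly requires the competing cascade to answer every example, and this convention makes the requirement explicit. Without it, a cascade could repeat one model forever at no extra cost and leave almost everything unanswered.} The total cost of $S$ is
\[
  \T(S)=\sum_{x\in R}\tau(x,S).
\]

\subsection{The greedy algorithm}\label{sec:greedy}

The algorithm $\mathrm{GreedyCascade}(R;a,c,g)$ has two further parameters, an accuracy constraint $a$ and a model generator $g$. It starts from $R_1=R$ and performs the following for $i=1,2,\dots$ as long as $R_i\ne\emptyset$.
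\begin{enumerate}
\item Let $\mgood_i$ consist of the models $m\in g(R_i,m_{1:i-1})$ for which $\ans(m,R_i)$ is nonempty and $a(m,\ans(m,R_i))$ holds. If there are none, report failure.
\item Choose $m_i\in\mgood_i$ to maximize $|\ans(m,R_i)|\,/\,c(m,m_{1:i-1})$, where a zero denominator gives $+\infty$.
\item Set $A_i=\ans(m_i,R_i)$ and $R_{i+1}=R_i\setminus A_i$.
\end{enumerate}
A successful run returns a cascade $\sg=m_{1:k}$, and the sets $A_1,\dots,A_k$ partition $R$. Let
\[
  C_i=c(m_i,m_{1:i-1}) \qquad\text{and}\qquad t_i=C_1+\dots+C_i
\]
be the duration of stage $i$ and the time at which it ends. With denominators cleared, step 2 says that
\begin{equation}\label{eq:rule}
  C_i\,|\ans(m,R_i)|\le |A_i|\,c(m,m_{1:i-1})
  \qquad\text{for all } m\in\mgood_i .
\end{equation}

\subsection{Theoretical results}\label{sec:theory}

We first show that, on the examples remaining at stage $i$, no competing cascade answers faster than the greedy rate $|A_i|/C_i$. This union bound is standard in greedy covering arguments, and the use of a dominating set in it is taken from \citet[Lemma~1]{streeter2018}.

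\begin{lemma}\label{lem:rate}
Let $c$ be admissible with respect to a set $M\subseteq\mgood_i$, and let $S$ be a cascade of models from $M$. For $t\ge0$, the set $B=\{x\in R_i:\tau(x,S)\le t\}$ satisfies
\[
  C_i\,|B|\le |A_i|\,t .
\]
\end{lemma}

\begin{proof}
Assume $B\neq\emptyset$. The shortest prefix of $S$ that answers all of $B$ costs $\max_{x\in B}\tau(x,S)\le t$. Let $M^*\subseteq M$ dominate this prefix. Then $M^*$ answers all of $B$, so by \eqref{eq:rule} and \eqref{eq:reuse},
\[
  C_i\,|B|
  \le\sum_{m\in M^*}C_i\,|\ans(m,R_i)|
  \le|A_i|\sum_{m\in M^*}c(m,\emptyset)
  \le|A_i|\,t . \qedhere
\]
\end{proof}

The next statement is Theorem~1 of \citet{streeter2018}. Our proof applies the lemma at half of the elapsed time. The idea of comparing the greedy solution at one time with the optimum at a fixed fraction of that time is borrowed from \citet{im2016} and \citet{althani2022}.

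\begin{theorem}\label{thm:main}
Suppose that $\mathrm{GreedyCascade}(R;a,c,g)$ returns $\sg$. Let $M$ be a set of models contained in every $\mgood_i$, with respect to which $c$ is admissible. Let $\greedy=\T(\sg)$, and let $\opt$ be the infimum of $\T(S)$ over all cascades $S$ of models from $M$. Then
\[
  \greedy\le4\cdot\opt .
\]
\end{theorem}

\begin{proof}
Fix a cascade $S$ of models from $M$. Under $\sg$, each $x\in R_i$ pays $C_i$ at stage $i$, and $\greedy$ is the sum of all these payments. An example in $A_i$ pays $t_i$ altogether, so $\greedy=\sum_i|A_i|\,t_i$. Call the payment of $x$ at stage $i$ \emph{early} if $t_i\le2\tau(x,S)$, and \emph{late} otherwise.

\medskip\noindent\underline{Claim 1:} The early payments total at most $2\,\T(S)$.

\noindent\underline{Proof of claim 1:} If $x$ makes its last early payment at stage $i$, then its early payments total at most $t_i\le2\tau(x,S)$. Sum over $x$.

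\medskip\noindent\underline{Claim 2:} The late payments total at most $\frac12\greedy$.

\noindent\underline{Proof of claim 2:} An example $x\in R_i$ that pays late at stage $i$ has $\tau(x,S)<t_i/2$. By Lemma~\ref{lem:rate}, the late payments at stage $i$ therefore total at most $|A_i|\,t_i/2$. Sum over $i$.

\medskip\noindent
Thus $\greedy\le2\,\T(S)+\frac12\greedy$. Since $\greedy$ is finite, $\greedy\le4\,\T(S)$.
\end{proof}

The hypothesis $M\subseteq\mgood_i$ was used only to invoke \eqref{eq:rule}. That inequality is trivial for a model that answers nothing in $R_i$, so such models may be exempted from the hypothesis at stage $i$. Taking unit costs, no accuracy constraint, and a generator that always returns $M$, we then obtain the classical factor 4 for min-sum set cover.

\subsection{Adaptive policies}\label{sec:adaptive}

\citet[\S3.6]{streeter2018} states, without proof, that the guarantee persists when the algorithm grows a tree in place of a list. Our argument never places the examples in a common order, so it proves this as well.

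A \emph{greedy tree} is a finite rooted tree in which each node $v$ receives a nonempty set $R_v$ of examples, the root receiving $R$. The node forms $\mgood_v$ and chooses a model $m_v$ by steps 1 and 2 of \S\ref{sec:greedy}, with $R_v$ in place of $R_i$ and the sequence $S_v$ of models at its proper ancestors in place of $m_{1:i-1}$. It answers $A_v=\ans(m_v,R_v)$ and partitions $R_v\setminus A_v$ among its children in any manner. Each $x\in R_v$ pays $C_v=c(m_v,S_v)$ at $v$, and the cost of the tree is the sum of all payments.

\begin{theorem}
Let $c$ be admissible with respect to a set $M$ that is contained in $\mgood_v$ for every node $v$ of a greedy tree. Then the tree costs at most $4\,\T(S)$ for every cascade $S$ of models from $M$.
\end{theorem}

\begin{proof}
Let $t_v$ be the sum of $C_u$ over the path from the root to $v$, inclusive. The sets $A_v$ partition $R$, so the tree costs $\sum_v|A_v|\,t_v$. Lemma~\ref{lem:rate} concerns a single greedy choice, and therefore holds at each node. The payments of any one example lie along a path from the root. Claims 1 and 2 now hold word for word with nodes in place of stages.
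\end{proof}

\subsection{Higher moments}\label{sec:moments}

Moving the line between early and late payments bounds the higher moments of the cost. For set cover, the constant below is known \citep{golovin2008,bansal2021}.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:main}, for every real $p>1$ and every cascade $S$ of models from $M$,
\[
  \sum_{x\in R}\tau(x,\sg)^p\le(p+1)^{p+1}\sum_{x\in R}\tau(x,S)^p .
\]
\end{theorem}

\begin{proof}
Put $t_0=0$, and let each $x\in R_i$ pay $t_i^p-t_{i-1}^p\le p\,t_i^{p-1}C_i$ at stage $i$. The payments total $G=\sum_i|A_i|\,t_i^p$, which is the left side. Call a payment early if $t_i\le(p+1)\tau(x,S)$, and late otherwise. The early payments of $x$ total at most $(p+1)^p\tau(x,S)^p$. By Lemma~\ref{lem:rate} with $t=t_i/(p+1)$, the late payments at stage $i$ total at most $\frac{p}{p+1}|A_i|\,t_i^p$. Hence $G\le(p+1)^p\sum_x\tau(x,S)^p+\frac{p}{p+1}G$, which rearranges to the stated bound.
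\end{proof}

\section{Related work}\label{sec:related}

The factor 4 originates in the study of min-sum set cover, where it is implicit in the work of \citet{barnoy1998}. The later analyses of the greedy algorithm that we know are of three kinds. Each needs some counterpart of \eqref{eq:rule} or Lemma~\ref{lem:rate}, so the fair comparison is between what each does afterwards and our Claims 1 and 2.

The histogram proof is due to \citet{feige2004}. It was carried to more general problems by \citet{streetergolovin2008} and \citet{happach2022}, among others, and remains in use \citep{szyfelbein2026}. \citet{streeter2018} gives it in algebraic form. Even at its most compact, it runs as follows. One assigns each example in $A_i$ the price $|R_i|C_i/|A_i|$ and lists the prices in reverse greedy order. One separately sorts the optimal costs in decreasing order. A median argument based on Lemma~\ref{lem:rate} shows that the $j$th price is at most twice the $\lceil j/2\rceil$th optimal cost, and one sums over this two-to-one matching. The proof in \S\ref{sec:theory} dispenses with the prices, both lists, the median and the matching. Its only auxiliary notion is the test $t_i\le2\tau(x,S)$.

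A second approach is through linear programming. It appears in the conference version of \citet{feige2004}, in the work of \citet{munagala2005} on sets with costs, and in the dual fitting analysis of \citet{bansal2021} for $\ell_p$ norms. These proofs formulate a program, pass to its dual, and construct and verify a dual solution. Our count adds up linear inequalities and could be recast in that language. We do not claim that the resulting dual solution would be new; the gain is that no program has to be written down.

The third approach is the closest to ours. \citet{im2016} compare what is left uncovered by the greedy and optimal solutions at proportional times, using geometrically spaced times and obtaining larger constants. \citet{althani2022} make the comparison at all real times, for the much more general problem of adaptive submodular cover, and their bounds specialize to $4$ and $(p+1)^{p+1}$ for set cover. They express costs as integrals of non-completion probabilities, bound the integral of a greedy score over every suffix of the time axis from above and below, and analyze a double integral. Their Lemma~2.6 plays the role of our Lemma~\ref{lem:rate} at $t=t_i/2$. We owe to this line of work both the rescaling of time and the device of absorbing a fraction of the greedy cost into the left side. What we add is the division of individual payments into early and late ones, which replaces the curves, scores and integrals by two finite sums. We have not seen the proof in this form elsewhere.

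\section{Conclusions}

We proved the factor 4 for greedy cascades, under the original hypotheses, by summing early payments over examples and late payments over stages. The same count handles greedy trees and higher moments.

For trees, our benchmark is still the best linear cascade. The question raised by \citet{streeter2018} of competing with the best adaptive policy is not addressed here. This method would need a version of Lemma~\ref{lem:rate} for adaptive competitors.

\end{document}
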